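# Viscosity-type method without a contraction for pseudomonotone equilibrium problems: necessary and sufficient conditions on a Lipschitz viscosity map

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rehman, Kumam and Sitthithakerngkiet proved that the viscosity subgradient extragradient method converges strongly when the viscosity map $g$ is a contraction and the bifunction is pseudomonotone, of Lipschitz type and weakly upper semicontinuous in its first variable. For this class of problems we determine what is needed from $g$. Let $g$ be Lipschitz on bounded sets. Bounded runs of the method are always relatively compact if and only if $I-g$ is of Browder's class $(S)_+$. They always converge strongly, to a limit independent of the run, if and only if $I-g$ is in addition strictly pseudomonotone. Here "always" refers to all problems in the class and all vanishing, nonsummable viscosity parameters. For nonexpansive or strictly pseudocontractive $g$, boundedness need not be assumed: the exact condition is that these two properties hold and $g$ has a fixed point. We also identify the cluster points for some nonconvex selection criteria.

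**Keywords:** equilibrium problem; viscosity method; strong convergence; operators of class $(S)_+$; hierarchical problem

**Mathematics Subject Classification:** 47H05, 47H10, 47J25

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $f:\mathcal H\times\mathcal H\to\mathbb R$ satisfy $f(v,v)=0$ for $v\in C$. The *equilibrium problem* is to

$$\text{find } p\in C \text{ such that } f(p,v)\ge 0\quad\forall v\in C. \tag{EP}$$

Its solution set is denoted by $S$. We use the following hypotheses.

- **(a1)** For $u,v\in C$, $f(u,v)\ge0$ implies $f(v,u)\le 0$.
- **(a2)** There are $c_1,c_2>0$ such that $f(u,w)\le f(u,v)+f(v,w)+c_1\|u-v\|^2+c_2\|v-w\|^2$ for all $u,v,w\in\mathcal H$.
- **(a3)** If $u_k,v\in C$ and $u_k\rightharpoonup u$, then $\limsup_k f(u_k,v)\le f(u,v)$.
- **(a4)** For each $u\in\mathcal H$, $f(u,\cdot)$ is convex and subdifferentiable on $\mathcal H$.

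The extragradient method for (EP) was studied in [16]. Hieu [11] combined it with the half-space step of [7] and with Halpern's anchoring. Rehman, Kumam and Sitthithakerngkiet [17] replaced the anchor by a contraction $g$, following Moudafi [15]. Their Theorem 3.1 gives strong convergence to the point $u^*=P_Sg(u^*)$. They state (a2) on $C$, but their proof applies it at iterates that may lie outside $C$, so we state it on $\mathcal H$.

The map $g$ forces convergence in norm and decides which solution is selected. Later variants commonly keep a contraction or a constant anchor; see, for example, [4, 21]. For related schemes, the assumption has been relaxed to Meir–Keeler contractions by Suzuki [20], and to Lipschitz, strongly monotone $I-g$ by Yamada [23] and Maingé [13]. Merely convex selection criteria were treated in finite dimensions by Cabot [6] and Solodov [19]. Hilbert space results for nonexpansive $g$, such as [14, 22], use additional qualification or error-bound conditions on the underlying problem.

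This article gives conditions on $A=I-g$ that are necessary as well as sufficient. The iteration is that of [17], and no error bound is assumed.

1. If $g$ is bounded on bounded sets and $A$ is of class $(S)_+$, every bounded run is relatively compact and clusters only in $S$ (Theorem 3.1). Neither monotonicity nor continuity of $A$ is needed.
2. If $A$ is also continuous and strictly pseudomonotone, every bounded run converges strongly to the unique $u^*=P_Sg(u^*)$. The same result locates the cluster points for nonexpansive $g$, and for gradients of nonconvex functions under a Sard-type condition (Theorem 3.2).
3. For $g$ Lipschitz on bounded sets, $(S)_+$ and strict pseudomonotonicity are necessary for the compactness and convergence statements to hold on all problems and for all parameter sequences (Theorem 3.3).
4. The boundedness assumption can be removed for Lipschitz $g$ when $C$ is bounded, and for strict pseudocontractions with a fixed point when $C$ is arbitrary (Theorem 3.4). This contains the theorem of [17].

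To our knowledge, the compactness theorem and the characterizations are new even for convex minimization. The usual proof follows the distance to one point $u^*$, which is not available in item 1. We instead choose the subsequence with the largest loss of compactness and look backwards from it. This is related in spirit to Ball's energy method for attractors [1]. Once compactness is known, we use the limit-curve and Lyapunov technique of stochastic approximation [3]. The counterexample for $(S)_+$ uses slow rotations through orthogonal directions, as in the examples of Güler [10] and Hundal [12]. Here they must be interleaved with steps of a prescribed nonlinear map.

Section 2 collects background material and Section 3 proves the main results. Section 4 treats variational inequalities and fixed point problems. Section 5 gives two examples.

## 2. Background

We write $P_C$ for the metric projection, $N_C$ for the normal cone and $\partial_2f$ for the subdifferential in the second variable. Throughout, $g:\mathcal H\to\mathcal H$ and $A=I-g$. The operator $A$ is called

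- *of class $(S)_+$* [5] if $x_k\rightharpoonup x$ and $\limsup_k\langle Ax_k,x_k-x\rangle\le0$ imply $x_k\to x$;
- *strictly pseudomonotone* if $\langle Ax,y-x\rangle\ge0\ge\langle Ay,y-x\rangle$ implies $x=y$;
- *pseudomonotone-plus* (cf. [8]) if $\langle Ax,y-x\rangle\ge0\ge\langle Ay,y-x\rangle$ implies $Ax=Ay$.

The map $g$ is a *strict pseudocontraction* if, for some $\beta>0$,

$$\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2\qquad\forall x,y\in\mathcal H. \tag{2.1}$$

Nonexpansive maps are the case $\beta=1/2$. Inequality (2.1) implies that $A$ is Lipschitz and pseudomonotone-plus.

**Lemma 2.1.** *Under (a1), (a3) and (a4), $S$ is closed and convex.*

*Proof.* By (a4), the set $S'=\{p\in C:f(z,p)\le0\ \forall z\in C\}$ is closed and convex, and it contains $S$ by (a1). For $p\in S'$, $z\in C$ and $z_s=p+s(z-p)$ with $0<s<1$, convexity gives $0=f(z_s,z_s)\le sf(z_s,z)$. Letting $s\to0$ in $f(z_s,z)\ge0$ and using (a3), we get $f(p,z)\ge0$. Hence $S'=S$. ∎

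When $S\neq\emptyset$, the solutions selected by $g$ form the set

$$\Gamma=\{q:q=P_Sg(q)\}=\{q\in S:\langle Aq,z-q\rangle\ge0\ \ \forall z\in S\}.$$

For a continuous convex function $\varphi$ on $\mathcal H$, let $J_\varphi x$ be the minimizer of $\varphi+\frac12\|\cdot-x\|^2$.

**Lemma 2.2.** *Let $\varphi,\psi$ be continuous and convex on $\mathcal H$.*

1. *$J_\varphi$ is nonexpansive, and its fixed points are the minimizers of $\varphi$. If a minimizer exists, $J_\varphi^nx$ converges weakly to one.*
2. *If $\psi$ is $\eta$-Lipschitz, then $\|J_{\varphi+\psi}x-J_\varphi x\|\le\eta$.*
3. *If $J_\psi x$ minimizes $\varphi$, then $J_{\varphi+\psi}x=J_\psi x$.*

*Proof.* Part 1 is classical [2, 18]. The sum rule gives $J_{\varphi+\psi}x=J_\varphi(x-w)$ for some subgradient $w$ of $\psi$, which proves part 2. Part 3 follows from the definition. ∎

## 3. Main results

We call $(f,C,\rho)$ an *admissible problem* if (a1)–(a4) hold, $S\ne\emptyset$ and $0<\rho<\min\{\frac1{2c_1},\frac1{2c_2}\}$. A *schedule* is a sequence $\{\chi_n\}\subset(0,1)$ with $\chi_n\to0$ and $\sum_n\chi_n=\infty$.

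**Algorithm 1** (the method of [17], with a general map $g$)

**Step 0.** Choose $u_0\in C$ and a schedule.

**Step 1.** Compute
$$v_n=\operatorname*{argmin}_{v\in C}\{\rho f(u_n,v)+\tfrac12\|u_n-v\|^2\}.$$

**Step 2.** Take $\omega_n\in\partial_2f(u_n,v_n)$ with $u_n-\rho\omega_n-v_n\in N_C(v_n)$. Put $\mathcal H_n=\{w:\langle u_n-\rho\omega_n-v_n,w-v_n\rangle\le0\}$ and compute
$$t_n=\operatorname*{argmin}_{v\in\mathcal H_n}\{\rho f(v_n,v)+\tfrac12\|u_n-v\|^2\}.$$

**Step 3.** Set $u_{n+1}=\chi_ng(u_n)+(1-\chi_n)t_n$ and return to Step 1.

**Remark 3.1.** The optimality condition in Step 1 supplies $\omega_n$, and then $C\subset\mathcal H_n$. We omit the stopping test $u_n=v_n$, since it certifies only that $u_n\in S$, not that $u_n\in\Gamma$.

A *run* is any sequence $\{u_n\}$ generated by Algorithm 1 on an admissible problem. We put

$$d_n=\big(\|u_n-v_n\|^2+\|t_n-v_n\|^2\big)^{1/2},\qquad c=1-2\rho\max\{c_1,c_2\},\qquad K=1+4/c.$$

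The first two parts of the next lemma are contained in [11, 17].

**Lemma 3.1.** *For every run and every $z\in S$:*

1. $\|t_n-z\|^2\le\|u_n-z\|^2-c\,d_n^2$.
2. *If $d_{n_k}\to0$ and $u_{n_k}\rightharpoonup q$, then $q\in S$.*
3. $\|u_{n+1}-z\|^2\le\|u_n-z\|^2-2\chi_n\langle Au_n,u_n-z\rangle+K\chi_n^2\|Au_n\|^2-\frac c2(1-\chi_n)d_n^2.$

*Proof.* For $w\in C\subset\mathcal H_n$, optimality of $t_n$ gives
$$\rho f(v_n,w)\ge\rho f(v_n,t_n)+\langle u_n-t_n,w-t_n\rangle.$$
Since $t_n\in\mathcal H_n$ and $\omega_n\in\partial_2f(u_n,v_n)$,
$$\rho f(u_n,t_n)-\rho f(u_n,v_n)\ge\langle u_n-v_n,t_n-v_n\rangle.$$
Combining these with (a2), we obtain

$$\begin{aligned}\rho f(v_n,w)\ge{}&\langle u_n-t_n,w-t_n\rangle+\langle u_n-v_n,t_n-v_n\rangle\\&-\rho c_1\|u_n-v_n\|^2-\rho c_2\|t_n-v_n\|^2 .\end{aligned} \tag{3.1}$$

For $w=z$ the left side is nonpositive by (a1), and twice the sum of the inner products equals $\|t_n-z\|^2-\|u_n-z\|^2+d_n^2$. This proves part 1.

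In part 2, $v_{n_k}\rightharpoonup q\in C$ and the right side of (3.1) tends to zero. Thus $f(q,w)\ge0$ by (a3).

For part 3, put $y=\chi_nu_n+(1-\chi_n)t_n$, so that $u_{n+1}=y-\chi_nAu_n$. Part 1 and convexity give $\|y-z\|^2\le\|u_n-z\|^2-c(1-\chi_n)d_n^2$. Moreover,

$$\begin{aligned}\|u_{n+1}-z\|^2={}&\|y-z\|^2-2\chi_n\langle Au_n,u_n-z\rangle\\&+2\chi_n(1-\chi_n)\langle Au_n,u_n-t_n\rangle+\chi_n^2\|Au_n\|^2 .\end{aligned}$$

Since $\|u_n-t_n\|^2\le2d_n^2$, we have $2\chi_n\langle Au_n,u_n-t_n\rangle\le\frac c2d_n^2+\frac4c\chi_n^2\|Au_n\|^2$. Part 3 follows. ∎

**Theorem 3.1.** *Let $g$ be bounded on bounded sets and let $A$ be of class $(S)_+$. Then every bounded run is relatively compact in norm, and its cluster points lie in $S$. Moreover, $d_n\to0$ and $u_{n+1}-u_n\to0$.*

*Proof.* Choose $M$ bounding $\|u_n\|$, $\|Au_n\|$ and the norm of some point of $S$. Put $\tau_n=\sum_{j<n}\chi_j$. All indices below are so large that $\chi_j\le1/2$. Summing Lemma 3.1(3) gives, for $m\le n$ and $z\in S$,

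$$\begin{aligned}\|u_n-z\|^2+\frac c4\sum_{j=m}^{n-1}d_j^2\le{}&\|u_m-z\|^2-2\sum_{j=m}^{n-1}\chi_j\langle Au_j,u_j-z\rangle\\&+KM^2\sum_{j=m}^{n-1}\chi_j^2 .\end{aligned}\tag{3.2}$$

If also $\|z\|\le M$, then with $B=(4+K)M^2$,

$$\|u_n-z\|^2+\frac c4\sum_{j=m}^{n-1}d_j^2\le\|u_m-z\|^2+B(\tau_n-\tau_m).\tag{3.3}$$

**Claim 1.** *If $n_k\to\infty$ and $\delta>0$, there are $m_k\to\infty$ with $d_{m_k}\to0$ and $\delta\le\tau_{n_k}-\tau_{m_k}\le2\delta$ for large $k$.*

Let $I_k=\{j:\delta\le\tau_{n_k}-\tau_j\le2\delta\}$. Because $\tau_n\to\infty$ and $\chi_n\to0$, both the least element and the cardinality of $I_k$ tend to infinity. By (3.3), $\sum_{j\in I_k}d_j^2$ is bounded in $k$. Take $m_k\in I_k$ minimizing $d_j$.

Say that a sequence $n_k\to\infty$ *generates* the pair $(q,\mu)$ if

$$u_{n_k}\rightharpoonup q\in S\qquad\text{and}\qquad\|u_{n_k}-q\|^2\to\mu .$$

In that case,

$$\|u_{n_k}-z\|^2\to\mu+\|q-z\|^2\qquad\forall z\in\mathcal H.\tag{3.4}$$

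By Lemma 3.1(2), any sequence of indices tending to infinity along which $d_n\to0$ has a subsequence that generates a pair. So pairs exist, by Claim 1. Let $\mu^*\le4M^2$ be the supremum of their second components.

**Claim 2.** *The supremum $\mu^*$ is attained.*

The closed span of $\{u_n\}$ is separable, so the weak topology on its ball of radius $M$ is given by a metric $d_w$. Take pairs $(q_i,\mu_i)$ with $\mu_i\to\mu^*$ and $q_i\rightharpoonup q$. Then $q\in S$ by Lemma 2.1. By (3.4), we can choose $l_i\ge i$ with

$$d_w(u_{l_i},q_i)<1/i,\qquad\|u_{l_i}-q\|^2\ge\mu_i-1/i .$$

A subsequence of $\{l_i\}$ generates $(q,\mu)$ with $\mu\ge\mu^*$, and hence $\mu=\mu^*$.

**Claim 3.** *$\mu^*=0$.*

Let $\{n_k\}$ generate $(q,\mu^*)$, and fix $\delta>0$. Suppose that indices $j_k$ with $0\le\tau_{n_k}-\tau_{j_k}\le2\delta$ generate $(\tilde q,\tilde\mu)$ along a subsequence. Using (3.3) with $z=\tilde q$ and then (3.4), we get $\mu^*+\|q-\tilde q\|^2\le\tilde\mu+2B\delta$. Since $\tilde\mu\le\mu^*$,

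$$\|q-\tilde q\|^2\le2B\delta\qquad\text{and}\qquad\tilde\mu\ge\mu^*-2B\delta.\tag{3.5}$$

Take $m_k$ from Claim 1. After passing to a subsequence, it generates a pair $(q',\mu')$. The midpoint $z=(q+q')/2$ lies in $S$ and is equidistant from $q$ and $q'$. Hence (3.4) gives

$$\lim_k\big(\|u_{m_k}-z\|^2-\|u_{n_k}-z\|^2\big)=\mu'-\mu^*\le0 .$$

Apply (3.2) between $m_k$ and $n_k$. Its last term tends to zero, so

$$\limsup_k\sum_{j=m_k}^{n_k-1}\chi_jT_j\le0,\qquad\text{where }T_j=2\langle Au_j,u_j-z\rangle+\frac{c\,d_j^2}{4\chi_j}.$$

The weights $\chi_j$ in this sum add up to at least $\delta$. Therefore there are $j_k\in[m_k,n_k)$ with $\limsup_kT_{j_k}\le0$. The first term of $T_j$ is bounded and the second is nonnegative. Consequently,

$$d_{j_k}\to0\qquad\text{and}\qquad\limsup_k\langle Au_{j_k},u_{j_k}-z\rangle\le0.$$

Along a further subsequence, $\{j_k\}$ generates a pair $(q'',\mu'')$. Applying (3.5) to both $(q',\mu')$ and $(q'',\mu'')$ yields

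$$\|q''-q\|\le\sqrt{2B\delta},\qquad\lim_k\|u_{j_k}-q\|^2\ge\mu^*-2B\delta,$$
$$\limsup_k\langle Au_{j_k},u_{j_k}-q\rangle\le M\|z-q\|\le M\sqrt{2B\delta}.$$

For each $i\ge1$, carry this out with $\delta=1/i$. Let $x_i=u_{j_k}$, with $k$ so large that $d_w(x_i,q'')<1/i$ and the last two bounds hold up to $1/i$. Then

$$x_i\rightharpoonup q,\qquad\limsup_i\langle Ax_i,x_i-q\rangle\le0,\qquad\liminf_i\|x_i-q\|^2\ge\mu^*.$$

Condition $(S)_+$ forces $\mu^*=0$.

**Claim 4.** *Every weakly convergent subsequence converges strongly to a point of $S$.*

Let $u_{n_k}\rightharpoonup q$ and $\delta>0$. By Claims 1 and 3, along a subsequence we have $u_{m_k}\to q'\in S$ with $0\le\tau_{n_k}-\tau_{m_k}\le2\delta$. Inequality (3.3) with $z=q'$ gives $\|q-q'\|^2\le2B\delta$. As $\delta$ is arbitrary and $S$ is closed, $q\in S$. Claim 3 now gives $u_{n_k}\to q$.

The run is therefore relatively compact, and $\operatorname{dist}(u_n,S)\to0$. Lemma 3.1(1) gives $c\,d_n^2\le\operatorname{dist}(u_n,S)^2\to0$. Finally, $u_{n+1}-u_n=-\chi_nAu_n-(1-\chi_n)(u_n-t_n)\to0$. ∎

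**Theorem 3.2.** *Let $g$ be continuous and bounded on bounded sets, and let $A$ be of class $(S)_+$. Let $\Omega$ be the nonempty compact set of cluster points of a bounded run.*

1. *If $A$ is pseudomonotone-plus, in particular if $g$ is nonexpansive, then $\Omega\subset\Gamma$.*
2. *If $A$ is strictly pseudomonotone, then $\Gamma$ consists of one point $u^*$, and $u_n\to u^*$ strongly.*
3. *If $A=\nabla\Phi$ for a $C^1$ function $\Phi$ and $\Phi(\Gamma)$ has empty interior, then $\Omega\subset\Gamma$. If $A=\nabla\Phi$ and $\Gamma$ is at most countable, the run converges strongly to a point of $\Gamma$.*

*Proof.* Keep the notation of the preceding proof, and put $U(s)=u_n$ for $\tau_n\le s<\tau_{n+1}$.

**Claim 1.** *Every sequence $n_k\to\infty$ has a subsequence along which $U(\tau_{n_k}+\cdot)$ converges, uniformly on bounded intervals, to a continuous curve $x:[0,\infty)\to\Omega$. Each such limit curve satisfies, for $z\in S$ and $0\le a\le b$,*

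$$\|x(b)-z\|^2\le\|x(a)-z\|^2-2\int_a^b\langle Ax(s),x(s)-z\rangle\,ds.\tag{3.6}$$

Use (3.3) with $z$ a point of $\Omega$ nearest to $u_m$. For $n\ge m$ it gives

$$\|u_n-u_m\|\le2\operatorname{dist}(u_m,\Omega)+\sqrt{B(\tau_n-\tau_m)}.$$

Hence $\|U(\tau_{n_k}+b)-U(\tau_{n_k}+a)\|\le\sqrt{B|b-a|}+o(1)$ as $k\to\infty$, uniformly in $a,b\ge0$. The values of $U$ lie in a compact set, so a subsequence converges at all rational times. The estimate extends this to uniform convergence on bounded intervals, with a continuous limit. Since $A$ is uniformly continuous on that compact set, (3.2) passes to the limit and gives (3.6).

Inequality (3.6) is an integral form of the projected dynamical system $\dot x\in-Ax-N_S(x)$ of [9].

**Claim 2.** *Let $V:\mathcal H\to\mathbb R$ be continuous, and let $E\subset\mathcal H$ be such that $V(E)$ has empty interior. Suppose that, for every limit curve $x$, the function $V\circ x$ is nonincreasing and is constant only if $x(0)\in E$. Then $\Omega\subset E$.*

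We first show that $V(u_n)$ converges. Otherwise, choose $\lambda\notin V(E)$ and $\lambda'$ with
$$\liminf_n V(u_n)<\lambda<\lambda'<\limsup_n V(u_n).$$
There are $m_k>n_k\to\infty$ such that $V(u_{n_k})\le\lambda$, $V(u_{m_k})>\lambda'$, and $V(u_j)>\lambda$ for $n_k<j\le m_k$. Compactness and $u_{n+1}-u_n\to0$ give $V(u_{n_k})\to\lambda$. Pass to a subsequence that has a limit curve $x$ and satisfies $\tau_{m_k}-\tau_{n_k}\to T\in[0,\infty]$.

If $T<\infty$, then $V(x(T))\ge\lambda'>V(x(0))$, which is impossible. If $T=\infty$, then $V\circ x\ge\lambda=V(x(0))$. So $V\circ x$ is constant, $x(0)\in E$ and $\lambda\in V(E)$, again a contradiction.

Thus $V$ is constant on $\Omega$. Every point of $\Omega$ is the initial point of a limit curve, so $\Omega\subset E$.

**Parts 1 and 2.** Fix $z\in S$. The closed convex hull $Q\subset S$ of $\Omega\cup\{z\}$ is compact by Mazur's theorem. By Schauder's theorem applied to $P_Qg$, the compact set

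$$E=\{p\in Q:\langle Ap,y-p\rangle\ge0\ \ \forall y\in Q\}$$

is nonempty. Let $p\in E$ and $q\in Q$, and suppose that $\langle Aq,q-p\rangle\le0$. Since $A$ is pseudomonotone-plus, $Aq=Ap$, and so $\langle Aq,q-p\rangle=0$. Then $\langle Aq,y-q\rangle=\langle Ap,y-p\rangle\ge0$ for $y\in Q$, that is, $q\in E$. We conclude that $\langle Aq,q-p\rangle\ge0$ for all $p\in E$ and $q\in Q$, with strict inequality if $q\notin E$.

By (3.6), $V=\operatorname{dist}(\cdot,E)$ is nonincreasing along limit curves. If $x(0)\notin E$, applying (3.6) to a point of $E$ nearest to $x(0)$ shows that $V\circ x$ is not constant. Claim 2 gives $\Omega\subset E$, so $\langle Aq,z-q\rangle\ge0$ for $q\in\Omega$. As $z\in S$ was arbitrary, part 1 follows.

A strictly pseudomonotone operator is pseudomonotone-plus and allows at most one point in $\Gamma$. This proves part 2.

**Part 3.** Take $z=x(a)$ in (3.6):

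$$\|x(b)-x(a)\|^2\le-2\int_a^b\langle Ax(s),x(s)-x(a)\rangle\,ds.\tag{3.7}$$

For $D=\max_{a\le s\le b}\|x(s)-x(a)\|$, this implies $D^2\le2M(b-a)D$. Thus $x$ is Lipschitz and differentiable almost everywhere. At a point $a$ of differentiability, divide (3.7) by $(b-a)^2$ and let $b\downarrow a$ to obtain

$$\|\dot x(a)\|^2\le-\langle Ax(a),\dot x(a)\rangle=-(\Phi\circ x)'(a).$$

So the Lipschitz function $\Phi\circ x$ is nonincreasing, and it is constant only if $x$ is constant. In that case (3.6) says that $x(0)\in\Gamma$. Claim 2 applies with $V=\Phi$ and $E=\Gamma$.

If $\Gamma$ is at most countable, then $\Phi(\Gamma)$ has empty interior, so $\Omega\subset\Gamma$. The set $\Omega$ is connected, because the run is relatively compact and $u_{n+1}-u_n\to0$. It is therefore a single point. ∎

We turn to the converse statements.

**Theorem 3.3.** *Let $g$ be Lipschitz on bounded sets.*

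1. *All bounded runs on all admissible problems are relatively compact if and only if $A$ is of class $(S)_+$.*
2. *On each admissible problem all bounded runs converge strongly to one and the same point if and only if $A$ is of class $(S)_+$ and strictly pseudomonotone.*

*For necessity it suffices to consider bounded sets $C$ and bifunctions $f(u,v)=\varphi(v)-\varphi(u)$ with $\varphi$ convex and Lipschitz.*

*Proof.* Sufficiency is given by Theorems 3.1 and 3.2. A bifunction of the stated form satisfies (a1)–(a4) with $c_1=c_2=1/4$, so we may take $\rho=1$.

**Case 1: $A$ is not of class $(S)_+$.** We construct a bounded run that is not relatively compact.

After translating the origin and passing to a subsequence, there are $x_k\rightharpoonup0$ with $\|x_k\|\to r>0$ and $\limsup_k\langle Ax_k,x_k\rangle\le0$. On the closed ball of radius $4r$, let $L>0$ be a Lipschitz constant of $A$ and let $M$ bound $\|Ax\|$. Fix $\gamma_0\in(0,1)$ with $4L\gamma_0\le1$ and $M\gamma_0\le r$.

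For every finite-dimensional subspace $W$ and every $\varepsilon>0$, there is a unit vector $e$ with

$$e\perp W\qquad\text{and}\qquad\langle A(re),e\rangle<\varepsilon.\tag{3.8}$$

Indeed, $P_Wx_k\to0$, so the normalizations $\hat x_k$ of $x_k-P_Wx_k$ satisfy $\|r\hat x_k-x_k\|\to0$. Take $e=\hat x_k$ with $k$ large.

Fix $u_0$ with $\|u_0\|=2r$, and consider the recursion

$$u_{n+1}=\chi_ng(u_n)+(1-\chi_n)J_\varphi u_n.\tag{3.9}$$

By Lemma 2.2(2) and continuity of $g$, it has the following *stability property*. Any finite initial part of the orbit changes arbitrarily little if the $\chi_n$ are changed sufficiently little, or if a convex function with a sufficiently small Lipschitz constant is added to $\varphi$.

A *configuration* is a pair $(\varphi,\chi)$, where $\varphi=\sum_i\max\{0,\langle b_i,\cdot\rangle\}$ is a finite sum and $\chi$ is a finitely supported sequence in $[0,1)$. The minimizers of $\varphi$ form the closed convex cone

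$$Z(\varphi)=\{x:\langle b_i,x\rangle\le0\ \ \forall i\}.$$

Beyond the support of $\chi$, the orbit (3.9) consists of iterates of $J_\varphi$. From then on its distance to each point of $Z(\varphi)$ is nonincreasing, and it stays in a translate of $\operatorname{span}\{b_i\}$. By Lemma 2.2(1), it converges strongly to a point $y(\varphi,\chi)\in Z(\varphi)$.

Call the configuration *good* if $\|u_n\|<4r$ for all $n$ and $\|y(\varphi,\chi)\|>r$. The configuration $(0,0)$ is good.

**Claim 1.** *Let $y,y'\in Z(\varphi)$ satisfy $\langle y-y',y'\rangle=0$ and $\|y(\varphi,\chi)-y\|<\varepsilon$. Put $\psi=\max\{0,\langle y-y',\cdot\rangle\}$. Then $\|y(\varphi+a\psi,\chi)-y'\|<\varepsilon$ for all sufficiently small $a>0$.*

Choose $N$ beyond the support of $\chi$ with $\|u_N-y\|<\varepsilon$. By stability, this inequality persists for $\varphi+a\psi$ when $a$ is small. For $0\le\lambda\le1$,

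$$J_{a\psi}\big(y'+\lambda(y-y')\big)=y'+\max\{\lambda-a,0\}(y-y')\in Z(\varphi).$$

By Lemma 2.2(3), $J_{\varphi+a\psi}$ acts in the same way on this segment. So $J_{\varphi+a\psi}^ny=y'$ for $n\ge1/a$, and nonexpansiveness proves the claim.

**Claim 2.** *Let $(\varphi,\chi)$ be good, with $\chi_n=0$ for $n\ge N$. Let $0<\gamma\le\gamma_0$ and $\eta>0$, and let $W$ be a finite-dimensional subspace. There are a good configuration $(\varphi',\chi')$, an index $N'\ge N$, a number $r'>r$ and a unit vector $e\perp W$ such that:*

- *$\varphi'-\varphi$ is convex and $\eta$-Lipschitz;*
- *$\chi'_{N'}=\gamma$, and $\chi'_n=\chi_n$ for $n\ne N'$;*
- *the new orbit satisfies $\|u_{N'}-r'e\|<r/4$.*

Put $y=y(\varphi,\chi)$ and choose $r<r'<\min\{\|y\|,2r\}$. By (3.8), there is a unit vector $e$, orthogonal to $W$, to $y$ and to all the $b_i$, with $\langle A(re),e\rangle<L(r'-r)$. Then

$$\langle A(r'e),e\rangle\le2L(r'-r).\tag{3.10}$$

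Choose angles $0=\theta_0\le\dots\le\theta_m=\pi/2$ with

$$\prod_{j=1}^m\cos(\theta_j-\theta_{j-1})=r'/\|y\|.$$

This is possible by the intermediate value theorem: the product vanishes if one gap is $\pi/2$, and for equal gaps it tends to $1$ as $m\to\infty$. Define

$$h(\theta)=\cos\theta\,\frac y{\|y\|}+\sin\theta\,e,\qquad y_0=y,\qquad y_j=\langle y_{j-1},h(\theta_j)\rangle h(\theta_j).$$

Then $y_m=r'e$ and $\langle y_{j-1}-y_j,y_j\rangle=0$. Every $y_j$ lies in $Z(\varphi)$, because $y$ and $e$ do. For $l\ge j$,

$$\langle y_{j-1}-y_j,y_l\rangle=-\|y_{j-1}\|\,\|y_l\|\sin(\theta_j-\theta_{j-1})\sin(\theta_l-\theta_j)\le0 .$$

So the term that Claim 1 adds for the pair $(y_{j-1},y_j)$ vanishes at $y_j,\dots,y_m$.

Fix $\varepsilon\in(0,r/4)$ with $(1+L)\varepsilon<(r'-r)/2$, and apply Claim 1 successively for $j=1,\dots,m$. We obtain $\varphi'$ with $e\in Z(\varphi')$ and $\|y(\varphi',\chi)-r'e\|<\varepsilon$. Take the added terms so small that $\varphi'-\varphi$ is $\eta$-Lipschitz and $\|u_n\|<4r$ still holds for $n\le N$. It then holds for all $n$, since $0\in Z(\varphi')$.

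Choose $N'\ge N$ with $\|u_{N'}-r'e\|<\varepsilon$, and set $\chi'_{N'}=\gamma$. This does not affect $u_0,\dots,u_{N'}$. As $J_{\varphi'}$ fixes $r'e$, the next iterate satisfies

$$\big\|u_{N'+1}-\big(r'e-\gamma A(r'e)\big)\big\|\le(1+L)\varepsilon .$$

Hence $\|u_{N'+1}\|<4r$, and the same bound holds afterwards. By (3.10),

$$\langle u_{N'+1},e\rangle\ge r'-2L\gamma(r'-r)-(1+L)\varepsilon>r .$$

For every $\lambda\ge0$ we have $\lambda e\in Z(\varphi')$, so $\|y(\varphi',\chi')-\lambda e\|\le\|u_{N'+1}-\lambda e\|$. Squaring and letting $\lambda\to\infty$ gives

$$\langle y(\varphi',\chi'),e\rangle\ge\langle u_{N'+1},e\rangle>r.$$

The new configuration is therefore good, and Claim 2 is proved.

We now iterate, starting from $(\varphi_0,\chi^0)=(0,0)$ and $\eta_0=1$. Stage $k\ge1$ has three steps.

- Apply Claim 2 with $\gamma=\gamma_0/k$, $\eta=\eta_{k-1}/2$ and $W=\operatorname{span}\{e_1,\dots,e_{k-1}\}$. Denote the resulting objects by $\varphi_k,N_k,r_k,e_k$.
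- Replace each zero parameter with index $n<N_k$ by a number in $(0,2^{-n-1})$, and call the resulting sequence $\chi^k$. Choose these numbers so small that the configuration stays good and $\|u_{N_k}-r_ke_k\|<r/4$. This is possible by stability, because the limit of the orbit depends nonexpansively on $u_{N_k+1}$.
- Choose $0<\eta_k\le\eta_{k-1}/2$ such that adding any convex $\eta_k$-Lipschitz function to $\varphi_k$ moves each of $u_0,\dots,u_{N_k}$ by less than $r/4$.

The indices $N_k$ increase strictly, and the parameters with index at most $N_k$ never change after stage $k$. The limiting sequence $\chi$ is a schedule, since $\chi_{N_k}=\gamma_0/k$ and $0<\chi_n<2^{-n-1}$ at the other indices. The function $\varphi=\lim_k\varphi_k$ is convex, Lipschitz and minimized at $0$. Also, $\varphi-\varphi_k$ is convex and $\eta_k$-Lipschitz. The orbit of $(\varphi,\chi)$ therefore satisfies

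$$\|u_n\|<5r\quad\forall n,\qquad\|u_{N_k}-r_ke_k\|<r/2\quad\forall k .$$

The $e_k$ are orthonormal and $r_k>r$. Thus $\|u_{N_k}-u_{N_l}\|>(\sqrt2-1)r$ for $k\ne l$.

Let $C$ be the closed ball of radius $5r$, and let $f(u,v)=\varphi(v)-\varphi(u)$. Since $\|J_\varphi u_n\|\le\|u_n\|<5r$, Algorithm 1 gives $\mathcal H_n=\mathcal H$ and $v_n=t_n=J_\varphi u_n$. So the orbit is a bounded run that is not relatively compact.

**Case 2: $A$ is not strictly pseudomonotone.** We construct two bounded runs with no common limit.

There are points $x\ne y$ with $\langle Ax,h\rangle\ge0\ge\langle Ay,h\rangle$, where $h=(y-x)/\|y-x\|$. Take $f=0$, and let $C$ be the segment $[x-h,y+h]$. Then $t_n=v_n=P_Cu_n$.

Let $L\ge1$ be a Lipschitz constant for both $g$ and $A$ on $D=\{u:\operatorname{dist}(u,C)\le1\}$. Let $M\ge1$ bound $\|g(u)-t\|$ for $u\in D$ and $t\in C$. With $\gamma=1/(2LM)$, use the schedule

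$$\chi_n=\gamma/(n+1)\quad(n\text{ even}),\qquad\chi_n=\gamma\,4^{-n-2}\quad(n\text{ odd}),$$

and put $\chi_{-1}=0$. Then $L\chi_n\le1/2$ and $LM\chi_n\chi_{n-1}\le4^{-n-1}$. By induction, every run with this schedule stays in $D$ and satisfies $\|u_n-t_n\|\le M\chi_{n-1}$.

Start at $u_0=x-h$ and write $t_n=x+\lambda_nh$. We show that $\lambda_n\le-4^{-n}$, which holds for $n=0$. If it holds for $n$, then

$$\begin{aligned}\langle u_{n+1}-x,h\rangle&=\lambda_n-\chi_n\langle At_n,h\rangle+\chi_n\langle g(u_n)-g(t_n),h\rangle\\&\le\lambda_n+L\chi_n|\lambda_n|+4^{-n-1}\le-4^{-n-1}.\end{aligned}$$

Hence $\lambda_{n+1}=\max\{-1,\langle u_{n+1}-x,h\rangle\}\le-4^{-n-1}$.

This run satisfies $\langle u_n-x,h\rangle<0$ for all $n$. By symmetry, the run starting at $y+h$ satisfies $\langle u_n-y,h\rangle>0$ for all $n$. The two runs cannot have the same limit.

Case 1 proves necessity in part 1. Cases 1 and 2 together prove it in part 2. ∎

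It remains to deal with boundedness.

**Lemma 3.2.** *Every run is bounded in each of the following situations.*

1. *$C$ is bounded, and $\|g(x)\|\le L(1+\|x\|)$ for some $L$ and all $x$.*
2. *$g$ is bounded on bounded sets, and there are $z\in S$ and $\kappa,R>0$ such that $\langle Ax,x-z\rangle\ge\kappa\|Ax\|^2$ whenever $\|x-z\|\ge R$.*
3. *$g$ is a strict pseudocontraction, $A$ is of class $(S)_+$, and $\operatorname{Fix}g$ is nonempty and bounded.*

*Proof.* 1. Fix $z\in S$. If $\|u_n-z\|\ge2\operatorname{diam}C$, then $d_n\ge\|u_n-z\|/2$. With $\theta=\sqrt{1-c/4}<1$, Lemma 3.1(1) therefore gives $\|t_n-z\|\le\theta\|u_n-z\|+2\operatorname{diam}C$ for all $n$. Thus
$$\|u_{n+1}-z\|\le(\theta+L\chi_n)\|u_n-z\|+\text{const},$$
and boundedness follows from $\chi_n\to0$.

2. For large $n$ we have $K\chi_n\le2\kappa$. If $\|u_n-z\|\ge R$, Lemma 3.1(3) then gives $\|u_{n+1}-z\|\le\|u_n-z\|$. Otherwise,
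$$\|u_{n+1}-z\|\le\max\Big\{R,\sup_{\|x-z\|\le R}\|g(x)-z\|\Big\}.$$

3. Let $q\in\operatorname{Fix}g$, and let the open ball of radius $R_0$ about $q$ contain $\operatorname{Fix}g$. We claim that

$$\delta=R_0^{-1}\inf\{\langle Ax,x-q\rangle:\|x-q\|=R_0\}>0 .$$

Otherwise, (2.1) gives points $x_k$ on this sphere with $Ax_k\to0$. By $(S)_+$, a weakly convergent subsequence converges strongly. Its limit is a fixed point on the sphere, which is impossible.

Monotonicity along rays now gives $\langle Ax,x-q\rangle\ge\delta\|x-q\|$ for $\|x-q\|\ge R_0$. Averaging this with (2.1), we get, for any $z\in S$,

$$\begin{aligned}\langle Ax,x-z\rangle&\ge\frac\delta2\|x-q\|+\frac\beta2\|Ax\|^2-\|Ax\|\,\|z-q\|\\&\ge\frac\beta4\|Ax\|^2+\frac\delta2\|x-q\|-\frac{\|z-q\|^2}{\beta}.\end{aligned}$$

So part 2 applies with $\kappa=\beta/4$. ∎

Say that $g$ *selects* on an admissible problem if all runs on that problem converge strongly to one and the same point.

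**Theorem 3.4.**

1. *A Lipschitz map $g$ selects on every admissible problem with bounded $C$ if and only if $I-g$ is strictly pseudomonotone and of class $(S)_+$.*
2. *A strict pseudocontraction $g$, in particular a nonexpansive map, selects on every admissible problem if and only if $g$ has a fixed point and $I-g$ is strictly pseudomonotone and of class $(S)_+$.*

*In both cases the limit is the unique solution of $u^*=P_Sg(u^*)$.*

*Proof.* Part 1 follows from Theorem 3.3 and Lemma 3.2(1).

In part 2, strict pseudomonotonicity allows at most one fixed point. Sufficiency therefore follows from Lemma 3.2(3) and Theorem 3.2(2). Theorem 3.3 gives the necessity of the two conditions on $A$. To see that a fixed point is necessary, take $f=0$ and $C=\mathcal H$, so that $u_{n+1}=u_n-\chi_nAu_n$. If $u_n\to q$ and $Aq\ne0$, then $\sum_n\chi_n=\infty$ gives $\langle u_n,Aq\rangle\to-\infty$, a contradiction.

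The limit is identified by Theorem 3.2(2). ∎

**Remark 3.2.** A contraction is nonexpansive and has a fixed point. In that case $I-g$ is strongly monotone, hence strictly pseudomonotone and of class $(S)_+$. So Theorem 3.4(2) contains [17, Theorem 3.1], with (a2) read as in Section 1. It also covers every Lipschitz, strongly monotone $A$, since such an operator satisfies (2.1) and has a zero.

## 4. Applications

Theorems 3.1 and 3.2 and Lemma 3.2(2),(3) use Steps 1 and 2 only through the following facts: $S$ is nonempty, closed and convex, $\|u_n-t_n\|^2\le2d_n^2$, and Lemma 3.1(1),(2) holds with some $c>0$. They apply to any rule for $t_n$ with these properties.

In this section, $\{\chi_n\}$ is a schedule and $g$ satisfies the following condition.

**(G)** $g$ is a strict pseudocontraction, $\operatorname{Fix}g$ is nonempty and bounded, and $I-g$ is of class $(S)_+$.

**Corollary 4.1.** *Assume (G). Let $\mathcal G:\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz, and suppose that $S=\{p\in C:\langle\mathcal Gp,v-p\rangle\ge0\ \forall v\in C\}$ is nonempty. For $0<\rho<1/L$ and $u_0\in C$, let*

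$$v_n=P_C(u_n-\rho\mathcal Gu_n),\qquad u_{n+1}=\chi_ng(u_n)+(1-\chi_n)P_{\mathcal H_n}(u_n-\rho\mathcal Gv_n),$$

*where $\mathcal H_n$ is defined with $\omega_n=\mathcal Gu_n$. Then $\{u_n\}$ is relatively compact, $\Gamma\ne\emptyset$ and $\operatorname{dist}(u_n,\Gamma)\to0$. If $I-g$ is strictly pseudomonotone, $u_n$ converges strongly to the only point of $\Gamma$.*

*Proof.* The bifunction $f(u,v)=\langle\mathcal Gu,v-u\rangle$ satisfies (a1), (a2) and (a4) with $c_1=c_2=L/2$. Hypothesis (a3) was used only in Lemmas 2.1 and 3.1(2). Here Minty's lemma gives
$$S=\{p\in C:\langle\mathcal Gw,w-p\rangle\ge0\ \ \forall w\in C\},$$
so $S$ is closed and convex. Lemma 3.1(2) follows from (3.1) and $\langle\mathcal Gw,w-v_n\rangle\ge f(v_n,w)$. Now apply Lemma 3.2(3) and Theorems 3.1 and 3.2. ∎

**Corollary 4.2.** *Assume (G). Let $\mathcal T:\mathcal H\to\mathcal H$ be such that $I-\mathcal T$ satisfies (2.1) with a constant $\beta'>0$, and let $S=\operatorname{Fix}\mathcal T\ne\emptyset$. For $0<\lambda<2\beta'$ and $u_0\in\mathcal H$, the sequence*

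$$u_{n+1}=\chi_ng(u_n)+(1-\chi_n)\big((1-\lambda)u_n+\lambda\mathcal Tu_n\big)$$

*satisfies the conclusions of Corollary 4.1.*

*Proof.* Put $t_n=(1-\lambda)u_n+\lambda\mathcal Tu_n$ and $d_n=\|u_n-t_n\|$. Expanding $\|t_n-z\|^2$ gives Lemma 3.1(1) with $c=2\beta'/\lambda-1$. The operator $I-\mathcal T$ is continuous and monotone, hence maximal monotone. Its zero set is therefore closed and convex, and its graph is sequentially weak-to-strong closed [2]. This gives Lemma 3.1(2), and we conclude as before. ∎

## 5. Illustrations

The following examples are analytic.

**Example 5.1.** Let $\mathcal H=\ell_2$ with its standard basis $\{e_j\}_{j\ge1}$, and consider the weighted soft-thresholding map

$$g(x)_j=(1-1/j)\operatorname{sgn}(x_j)\max\{|x_j|-1,0\}.$$

It is nonexpansive and fixes $0$. We have $(Ax)_j=a_j(x_j)$, where $a_j$ has slope $1$ on $[-1,1]$ and slope $1/j$ elsewhere. So $A$ is strictly monotone.

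To check $(S)_+$, let $x^k\rightharpoonup p$ with $\|x^k-p\|\le D$. For all but finitely many $j$ we have $|p_j|\le1/2$, and then

$$\big(a_j(x_j^k)-a_j(p_j)\big)(x_j^k-p_j)\ge\frac{|x_j^k-p_j|^2}{1+2D}.$$

The remaining coordinates converge by weak convergence. Hence $\limsup_k\langle Ax^k,x^k-p\rangle\le0$ implies $x^k\to p$. By Theorem 3.4(2), $g$ selects on every admissible problem.

This map is not a Meir–Keeler contraction, because $\|g(e_j+\lambda e_j)-g(e_j)\|=(1-1/j)\lambda$ for all $\lambda>0$ and all $j$. Moreover, the points $x=2e_j+2e_{j+1}$ and $y=3e_j+e_{j+1}$ satisfy

$$\|x-y\|=\sqrt2,\qquad\langle Ax,y-x\rangle>0,\qquad\langle Ay,y-x\rangle=2/j .$$

So $A$ is neither strongly monotone nor strongly pseudomonotone, even on bounded sets.

**Example 5.2.** Let $e$ be a unit vector, and let $\psi\in C^1(\mathbb R)$ have a bounded derivative. Put

$$g(x)=\psi'(\langle e,x\rangle)e,\qquad\Phi(x)=\tfrac12\|x\|^2-\psi(\langle e,x\rangle),$$

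so that $A=\nabla\Phi$. For $\psi(s)=-3\cos s$, the function $\Phi$ is nonconvex and $A$ is not pseudomonotone.

If $x_k\rightharpoonup p$, then $g(x_k)\to g(p)$, so $\langle Ax_k,x_k-p\rangle=\|x_k-p\|^2+o(1)$. Thus $A$ is of class $(S)_+$. Since $g$ is bounded, Lemma 3.2(2) holds with $\kappa=1/2$.

The condition on $\Phi(\Gamma)$ holds for every $S$. Indeed, $\Gamma$ lies on the Lipschitz curve $\zeta(\lambda)=P_S(\lambda e)$. If $\zeta(\lambda)\in\Gamma$, then $\langle A\zeta(\lambda),\zeta(\lambda')-\zeta(\lambda)\rangle\ge0$ for all $\lambda'$. So $(\Phi\circ\zeta)'=0$ almost everywhere on $\zeta^{-1}(\Gamma)$. As $\Phi\circ\zeta$ is locally Lipschitz, $\Phi(\Gamma)$ has measure zero.

By Theorem 3.2(3), every run on every admissible problem approaches, in norm, the set of stationary points of $\Phi$ on $S$.

## 6. Conclusion

For viscosity maps that are Lipschitz on bounded sets, condition $(S)_+$ on $I-g$ is exactly what makes all bounded runs relatively compact. Adding strict pseudomonotonicity is exactly what makes them converge to a single selected solution. For strict pseudocontractions, these conditions and the existence of a fixed point characterize selection with no boundedness assumption.

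The necessity statements range over all schedules, and our counterexamples choose the schedule. We do not determine the exact class of maps for one prescribed schedule such as $\chi_n=1/(n+2)$. For a general Lipschitz $g$ and unbounded $C$, we give only sufficient conditions for boundedness of the runs.

## References

1. J. M. Ball, Global attractors for damped semilinear wave equations, *Discrete Contin. Dyn. Syst.*, **10** (2004), 31–52.
2. H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Springer, 2017.
3. M. Benaïm, J. Hofbauer, S. Sorin, Stochastic approximations and differential inclusions, *SIAM J. Control Optim.*, **44** (2005), 328–348.
4. R. I. Boţ, E. Chenchene, Extra-gradient method with flexible anchoring: strong convergence and fast residual decay, arXiv:2410.14369, 2024.
5. F. E. Browder, Fixed point theory and nonlinear problems, *Bull. Amer. Math. Soc.*, **9** (1983), 1–39.
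6. A. Cabot, Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization, *SIAM J. Optim.*, **15** (2005), 555–572.
7. Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, *J. Optim. Theory Appl.*, **148** (2011), 318–335.
8. J.-P. Crouzeix, P. Marcotte, D. Zhu, Conditions ensuring the applicability of cutting-plane methods for solving variational inequalities, *Math. Program.*, **88** (2000), 521–539.
9. P. Dupuis, A. Nagurney, Dynamical systems and variational inequalities, *Ann. Oper. Res.*, **44** (1993), 7–42.
10. O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.*, **29** (1991), 403–419.
11. D. V. Hieu, Halpern subgradient extragradient method extended to equilibrium problems, *RACSAM*, **111** (2017), 823–840.
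12. H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.*, **57** (2004), 35–61.
13. P.-E. Maingé, A hybrid extragradient-viscosity method for monotone operators and fixed point problems, *SIAM J. Control Optim.*, **47** (2008), 1499–1515.
14. P.-E. Maingé, A. Moudafi, Strong convergence of an iterative method for hierarchical fixed-point problems, *Pac. J. Optim.*, **3** (2007), 529–538.
15. A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.*, **241** (2000), 46–55.
16. T. D. Quoc, L. D. Muu, V. H. Nguyen, Extragradient algorithms extended to equilibrium problems, *Optimization*, **57** (2008), 749–776.
17. H. ur Rehman, P. Kumam, K. Sitthithakerngkiet, Viscosity-type method for solving pseudomonotone equilibrium problems in a real Hilbert space with applications, *AIMS Math.*, **6** (2021), 1538–1560.
18. R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.*, **14** (1976), 877–898.
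19. M. Solodov, An explicit descent method for bilevel convex optimization, *J. Convex Anal.*, **14** (2007), 227–237.
20. T. Suzuki, Moudafi's viscosity approximations with Meir–Keeler contractions, *J. Math. Anal. Appl.*, **325** (2007), 342–352.
21. M. O. Uba, A viscosity-Halpern hybrid scheme for countable families of equilibrium and variational inequality problems, arXiv:2606.03088, 2026.
22. H.-K. Xu, Viscosity method for hierarchical fixed point approach to variational inequalities, *Taiwanese J. Math.*, **14** (2010), 463–478.
23. I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, In: *Inherently parallel algorithms in feasibility and optimization and their applications*, Elsevier, 2001, 473–504.
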